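# On Overfitting Bias in Active Learning: How Large It Is and How to Fix It

Claude

*Autonomous unpublished manuscript*

## Abstract

Corrective weights make the risk estimate from actively sampled data unbiased, but only for a model chosen independently of those data. We determine what happens when the model is trained on them. For regularized convex Lipschitz models with $d$ parameters, $M$ labels and a pool of $N$ points, we prove matching upper and lower bounds on the worst-case excess risk and overfitting bias. For the standard estimator, LURE, both have order $\log M/M+\sqrt M/N$ when $d\ge M$, against $1/M$ for passive learning. The second term shows that removing active learning bias can itself cause overfitting: there are problems where the corrected model has constant excess risk and the uncorrected model is optimal. Tapering the weights removes the logarithm and gives the sharp order $1/M+\min\{d,M\}/(N\sqrt M)$ in every dimension. Acquiring from disjoint blocks of the pool removes the remaining term.

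## 1 Introduction

An active learner chooses which points to label, so its training loss is a biased estimate of the risk. Farquhar, Gal and Rainforth (2021) removed this *statistical bias* with two weighted estimators, PURE and LURE. Training with these improved linear regression but made neural networks slightly worse. They attributed this to a second effect, the *overfitting bias* that arises when a model is evaluated on the data that produced it. Their theorems assume that the model is independent of those data, so they say nothing about the size of this effect.

This leaves a basic question open. If we minimize an unbiased active risk estimator, does the resulting model generalize?

In passive learning the answer for convex models is classical. Regularized risk minimization is stable, and so it generalizes however many parameters there are (Bousquet & Elisseeff, 2002; Shalev-Shwartz et al., 2009). That argument exchanges one training point for a fresh one and holds the others fixed. It is unavailable in active learning, where changing one point can change every later acquisition. General guarantees for weighted risk minimization on adaptive data instead use uniform convergence (Bibaut et al., 2021), which can fail once parameters outnumber labels.

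We answer the question for regularized convex Lipschitz models, a standard theoretical setting for overparameterization. Our contributions are:

1. We prove a dimension-free guarantee for models trained with unbiased estimators under adaptive acquisition, using a new martingale argument in place of the exchange of training points.
2. We identify two costs that passive learning does not have, and give matching lower bounds for both. One comes from the order of acquisition. The other comes from the learner's view of the unlabelled pool.
3. We show that the second cost can make the bias correction harmful, and we give simple changes that remove both.

## 2 Overfitting Bias in Active Learning

A *problem* consists of a distribution $P$ of points $z=(x,y)$, an integrable loss $\ell(\theta,z)$ that is convex and $G$-Lipschitz in $\theta\in\mathbb R^d$, and a compact convex parameter set $\Theta$. We regularize with strength $\lambda>0$ and assume $\|\theta\|\le G/\lambda$ on $\Theta$. For a finite measure $\pi$, write $\pi h=\int h\,d\pi$ and
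$$F_\pi(\theta)=\pi\ell(\theta)+\tfrac\lambda2\|\theta\|^2 .$$
The population risk is $r(\theta)=P\ell(\theta)$. All minima are over $\Theta$.

The pool $z_1,\dots,z_N$ is drawn i.i.d. from $P$ and has empirical measure $P_N$. We acquire $M$ labels, where $2\le M\le N/2$. At step $m$, an index $i_m$ is drawn from a proposal $q_m$ that is positive on the $N-m+1$ unlabelled points. The proposal may depend on every input in the pool and on the labels acquired so far. Following Farquhar et al., set
$$w_m=\frac1{Nq_m(i_m)},\qquad a_m=w_m\delta_{z_{i_m}}+\frac1N\sum_{t<m}\delta_{z_{i_t}} .$$
Given the pool and the history, $a_m$ has mean $P_N$. Call $c$ a *schedule* if $0<c_m\le2$ and $\sum_m c_m=M$. Every schedule gives an unbiased risk estimator $\nu\ell(\theta)$, where
$$\nu=\frac1M\sum_{m=1}^M c_ma_m=\frac1M\sum_{m=1}^M v_m\delta_{z_{i_m}},\qquad v_m=c_mw_m+\frac1N\sum_{t>m}c_t. \tag{1}$$
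We study the two existing schedules and a new, tapered one:
$$c_m^{\rm PURE}=1,\qquad c_m^{\rm LURE}=\frac{N(N-M)}{(N-m)(N-m+1)},\qquad c_m^{\rm tap}=\frac{6m(M+1-m)}{(M+1)(M+2)} .$$
The *naive* estimator sets every $v_m$ to one.

The trained model is $\hat\theta=\arg\min F_\nu$. Its excess risk and overfitting bias are
$$\mathcal E=\mathbb E\big[F_P(\hat\theta)\big]-\min F_P,\qquad B_{\rm OFB}=\mathbb E\big[r(\hat\theta)-\nu\ell(\hat\theta)\big].$$

Some restriction on the proposal is needed even to evaluate a fixed model. We call an acquisition rule *$\kappa$-regular* if, for all $m$,
$$\mathbb E[w_m^2]\le\kappa\qquad\text{and}\qquad (N-m+1)\max_i q_m(i)\le\kappa .$$
The case $\kappa=1$ is passive learning, where LURE is the ordinary sample average and $\mathcal E=O(G^2/(\lambda M))$. Our main result gives the rate for every $\kappa>1$.

**Theorem 1.** *Fix $\kappa>1$. Given $d,M,N,G,\lambda$, let $\mathcal E^*(c)$ be the supremum of $\mathcal E$ over all problems and all $\kappa$-regular rules. Up to factors depending only on $\kappa$,*
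$$\mathcal E^*(c^{\rm tap})\asymp\inf_c\mathcal E^*(c)\asymp\frac{G^2}\lambda\left(\frac1M+\frac{\min\{d,M\}}{N\sqrt M}\right).$$
*If $d\ge M$, then*
$$\mathcal E^*(c^{\rm LURE})\asymp\mathcal E^*(c^{\rm PURE})\asymp\frac{G^2}\lambda\left(\frac{\log M}M+\frac{\sqrt M}N\right).$$
*The same statements hold for $B_{\rm OFB}$.*

The upper bounds are in §3 and the lower bounds in §4. Appendix A.6 combines them.

**Remark 1.** The usual normalization takes $G=1$, $\Theta$ inside the unit ball and $\lambda=M^{-1/2}$. All our lower-bound examples fit it. Here $\mathcal E$ is within $\lambda/2$ of the unregularized excess risk, passive learning has rate $M^{-1/2}$, and the tapered rate is
$$\frac1{\sqrt M}+\frac{\min\{d,M\}}N .$$
An overparameterized model is therefore guaranteed the passive rate exactly when $N\gtrsim M^{3/2}$. If $d\ge M$ and $N/M$ stays bounded, the worst-case excess risk does not tend to zero.

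## 3 Training with Unbiased Estimators

### 3.1 The Risk on the Pool

The first step uses only the fact that each $a_m$ is conditionally unbiased, so we state it in that generality. Write
$$\gamma_m=\frac{c_m}M,\qquad s_m=\sum_{t>m}\gamma_t,\qquad \Psi(c)=\gamma_M+\sum_{m<M}\frac{\gamma_m^2}{s_m(1-s_m)} .$$
Let $\Gamma(\theta,z)\le G$ be the largest norm of a subgradient of $\ell(\cdot,z)$ at $\theta$. In Appendix A.1 we prove:

**Theorem 2.** *Let $(\mathcal F_m)$ be a filtration and $\pi$ an $\mathcal F_0$-measurable probability measure. Let $a_m=w_m\delta_{Z_m}+a_m^\circ$, where $(w_m,Z_m)$ is $\mathcal F_m$-measurable, $w_m\ge0$, and $a_m^\circ$ is a non-negative $\mathcal F_{m-1}$-measurable measure. Suppose $\mathbb E[a_m\mid\mathcal F_{m-1}]=\pi$. Define*
$$\bar\theta_m=\arg\min\Big(\sum_{t<m}\gamma_tF_{a_t}+\gamma_mF_\pi\Big),\qquad \sigma_m^2=\mathbb E\big[w_m^2\Gamma(\bar\theta_m,Z_m)^2\big].$$
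*Then the minimizer $\hat\theta$ of $\sum_m\gamma_mF_{a_m}$ satisfies*
$$\mathbb E\big[F_\pi(\hat\theta)-\min F_\pi\big]\le\frac1{2\lambda}\sum_{m<M}\frac{\gamma_m^2\sigma_m^2}{s_m(1-s_m)}+\frac{2G\gamma_M\sigma_M}\lambda. \tag{2}$$
*If also $w_m\le\bar w$ for a constant $\bar w\ge1$, then with probability at least $1-\delta$,*
$$F_\pi(\hat\theta)-\min F_\pi\le\frac{4\bar w^2G^2\Psi(c)}\lambda\Big(1+4\log\frac1\delta\Big).$$

Taking $\pi=P_N$ bounds the excess risk on the pool, with no dependence on dimension or smoothness. The proposal enters (2) only through the second moments of weighted gradients, which a good proposal reduces.

For intuition, imagine stopping after $m$ steps and filling the unused weight $s_m$ with the exact risk. We track how much this raises the minimum of the objective, per unit of added weight. A minimum of linear functions is concave, which limits how quickly this quantity can grow. At the last step it controls the excess risk.

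The factor $1/s_m$ in (2) makes late acquisitions expensive. This motivates tapering (proof in Appendix A.2).

**Lemma 1.** *We have $\Psi(c^{\rm tap})\le20/M$. Any schedule with all $c_m\ge1/2$, including PURE and LURE, has $\Psi(c)\le18\log(eM)/M$.*

### 3.2 From the Pool to the Population

For a fixed model, replacing the pool by the population adds a variance of order $1/N$. A trained model can pay much more, because the acquisition rule has seen every input in the pool. In Appendix A.3 we prove:

**Theorem 3.** *Suppose $\mathbb E[w_m^2]\le\kappa$ and $(N-m+1)\max_iq_m(i)\le K$ for all $m$, with $\kappa,K\ge1$. For every schedule,*
$$\mathcal E\le B_{\rm OFB}\le\frac{C\kappa G^2}\lambda\left(\Psi(c)+\log(eK)\,\frac{\min\{d,M\}}{N\sqrt M}\right),$$
*where $C$ is an absolute constant.*

**Remark 2.** The consistency theorems of Farquhar et al. assume $q_m\ge\beta/N$. Then $\mathbb E[w_m^2]\le\mathbb E[w_m]/\beta\le1/\beta$, so Theorem 3 covers all such proposals with $\kappa=1/\beta$ and $K=N$.

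## 4 Understanding When Removing Bias Hurts

Both extra terms are real. We begin with the pool term (proof in Appendices A.4 and A.5).

**Theorem 4.** *For each $\kappa>1$ there are $C_\kappa,c_\kappa>0$ with the following property. If $\min\{d,M\}\ge C_\kappa$, there are a problem and a $\kappa$-regular rule such that, for every schedule, with probability at least $0.9$,*
$$r(\hat\theta)-\min r\ge c_\kappa\frac{G^2}\lambda\frac{\min\{d,M\}}{N\sqrt M}\qquad\text{and}\qquad r(\hat\theta_{\rm naive})=\min r .$$
*Here $\hat\theta_{\rm naive}$ is trained on the same points, with the same regularizer, using the naive estimator. When $d\ge M$, every proposal is within a factor $C_\kappa$ of uniform.*

The rule finds a set of coordinates in which large parameter values are penalized by the population but by no point of the pool. It then undersamples the noisy points that act on those coordinates. The naive estimator is unharmed. An unbiased estimator compensates with larger weights, which concentrate label noise in exactly the coordinates that the pool fails to constrain. In the normalization of Remark 1, with $d\ge M$ and $N=2M$, the correction turns an optimal model into one with constant excess risk.

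This mechanism differs from the one proposed by Farquhar et al., in which statistical bias offsets overfitting that is already present. Here the correction creates the overfitting.

The logarithm, by contrast, remains however large the pool is (proof in Appendix A.5).

**Theorem 5.** *For each $\kappa>1$ there are $C_\kappa,c_\kappa>0$ with the following property. If $d\ge M\ge C_\kappa$ and $N\ge M^{5/4}$, there are a problem and a $\kappa$-regular rule such that every schedule with all $c_m\ge1/2$ has*
$$\mathcal E\ge c_\kappa\frac{G^2\log M}{\lambda M}.$$

This rule repeats the same construction in about $\log M$ successively shorter stages. Each stage targets coordinates left unconstrained by the earlier acquisitions, and too few acquisitions remain to repair the damage.

## 5 Related Work

The terms $a_m$ go back to Raj (1956) in survey sampling. Importance-weighted active learning was analysed by Beygelzimer et al. (2009) for streams and by Ganti & Gray (2012) for pools sampled with replacement. LURE has since been used mainly to evaluate fixed models (Kossen et al., 2021; Ashouritaklimi et al., 2026). Murray et al. (2021) study its effect on training empirically.

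The closest guarantees for trained models are those of Bibaut et al. (2021), who analyse importance-weighted risk minimization on adaptively collected data. Their results allow non-convex classes but require bounds on bracketing entropy, which grows with $d$ in our setting. Rodemann & Bailie (2025) also use complexity measures of the class. The dimension-free bounds obtained through stability, including their high-probability refinements (Klochkov & Zhivotovskiy, 2021; Nguyen-Cung & Nguyen, 2026), concern independent data. Kolossov et al. (2024) show that unbiased reweighting can be suboptimal for one round of data selection, and Cui & Lu (2026) derive asymptotics for iterated risk minimization with data reuse. We know of no earlier sharp dimension-free rate for weighted risk minimization under fully adaptive acquisition, and no earlier identification of the pool term.

Several of our ideas have precedents. The logarithm, its necessity and its removal by a schedule parallel results for the last iterate of stochastic gradient descent (Shamir & Zhang, 2013; Harvey et al., 2019; Jain et al., 2019). Harvey et al. also use a martingale whose variance is controlled by its own value. Those proofs rely on the gradient update, whereas our model is refitted to all the losses. Theorem 3 combines the Bregman decomposition of Carmon et al. (2023) with sample compression (Littlestone & Warmuth, 1986) and randomized rounding. Our lower bounds use a maximum over a code, as in Feldman (2016), and steer the model into a direction missed by the sample, as in Amir et al. (2021). The steering here is done entirely by the variance of unbiased weights.

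## 6 Applying the Tapered Estimator

Theorem 4 shows that no schedule removes the pool term, but a small change to acquisition does. Split the pool in advance into $M$ disjoint blocks of $\lfloor N/M\rfloor$ points. At step $m$, acquire a point $Z_m$ from block $m$, using a positive proposal $q_m$ that depends only on the inputs in the first $m$ blocks and the labels acquired so far. Set $w_m=1/(\lfloor N/M\rfloor q_m(i_m))$ and train with weights $v_m=c_m^{\rm tap}w_m$.

**Corollary 1.** *If $\mathbb E[w_m^2]\le\kappa$ for all $m$, this procedure has $\mathcal E\le40\kappa G^2/(\lambda M)$ for every $d$ and $N$. If $\ell(\cdot,(x,y))$ has a known Lipschitz constant $G(x)\in(0,G]$, then sampling in proportion to $G(x)$ within each block gives*
$$\mathcal E\le\frac9\lambda\left(\frac{(\mathbb E\,G(x))^2}M+\frac{2\operatorname{Var}G(x)}N\right)+\frac{12G^2}{\lambda M^2}.$$

The proof is in Appendix A.6. Under uniform sampling, the leading term of (2) would have $\mathbb E[G(x)^2]$ in place of $(\mathbb E\,G(x))^2$. The trained model thus keeps the familiar gain from importance sampling (Zhao & Zhang, 2015).

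## 7 Conclusions

For convex models we have determined how much overfitting an unbiased active risk estimator permits. The bounds suggest three rules of thumb. First, taper the weights when they are used for training. Second, correcting the bias is safe when $N\gtrsim\min\{d,M\}\sqrt M$, which includes every model with $d\lesssim\sqrt M$. Third, with a smaller pool, limit how much of it each acquisition can see.

Our lower bounds use specially designed acquisition rules, and their constants are not optimized. They do not show that common acquisition functions behave this way, and our results do not cover non-convex networks. Theorem 5 uses weights that have bounded second moment but are not uniformly bounded. Whether the logarithm is necessary for uniformly bounded weights remains open.

## A Proofs

We use two standard facts.

**(S)** Every subgradient of $\pi\ell$ at $\theta$ equals $\pi g$ for a measurable selection $g(z)\in\partial\ell(\theta,z)$ (Bertsekas, 1973).

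**(P)** Let $f$ be $\lambda'$-strongly convex on $\Theta$ with minimizer $\theta_1$, and let $\theta_0\in\Theta$. If $f(\theta)\ge f(\theta_0)+\langle e,\theta-\theta_0\rangle+\frac{\lambda'}2\|\theta-\theta_0\|^2$ on $\Theta$, then
$$\min f\ge f(\theta_0)-\frac{\|e\|^2}{2\lambda'},\qquad\|\theta_1-\theta_0\|\le\frac{\|e\|}{\lambda'} .$$
The first claim follows by minimizing the quadratic. For the second, take $\theta=\theta_1$ and add $f(\theta_0)\ge f(\theta_1)+\frac{\lambda'}2\|\theta_1-\theta_0\|^2$.

### A.1 Proof of the Dimension-Free Bound: Theorem 2

Let $F=F_\pi-\min F_\pi\ge0$ and $f_m=F_{a_m}-\min F_\pi$, so that $\mathbb E[f_m\mid\mathcal F_{m-1}]=F$. Put $H_m=\sum_{t\le m}\gamma_tf_t$ and $\Phi(H)=\min H$. For $0\le m<M$ define
$$D_m=\frac{\Phi(H_m+s_mF)-\Phi(H_m)}{s_m}\ge0 .$$
Since $H_0=0$ and $\min F=0$, we have $D_0=0$.

**One acquisition.** Fix $1\le m\le M$. The point $\bar\theta_m$ minimizes $H_{m-1}+\gamma_mF$ and is $\mathcal F_{m-1}$-measurable. By first-order optimality and (S), there is a selection $g(z)\in\partial\ell(\bar\theta_m,z)$ such that $\bar\theta_m$ remains the minimizer when $\pi\ell$ is replaced by its tangent plane with slope $\pi g$. The resulting objective is $\lambda(1-s_m)$-strongly convex.

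Let $\xi_m=a_mg-\pi g$. This is $w_mg(Z_m)$ minus its conditional mean, so $\mathbb E\|\xi_m\|^2\le\sigma_m^2$. Since $a_m\ell$ lies above its tangent plane with slope $a_mg$,
$$H_m(\theta)\ge H_m(\bar\theta_m)+\gamma_m\langle\xi_m,\theta-\bar\theta_m\rangle+\tfrac{\lambda(1-s_m)}2\|\theta-\bar\theta_m\|^2. \tag{3}$$
By (P),
$$\Phi(H_m)\ge\Phi(H_{m-1}+\gamma_mF)+\gamma_m(f_m-F)(\bar\theta_m)-\frac{\gamma_m^2\|\xi_m\|^2}{2\lambda(1-s_m)}. \tag{4}$$

**The recursion.** Let $m<M$, and let $\theta_m'$ minimize $H_{m-1}+s_{m-1}F$. It is also $\mathcal F_{m-1}$-measurable. Evaluating at $\theta'_m$ gives
$$\Phi(H_m+s_mF)\le\Phi(H_{m-1}+s_{m-1}F)+\gamma_m(f_m-F)(\theta_m'). \tag{5}$$
The map $s\mapsto\Phi(H_{m-1}+sF)$ is concave, so its chord slope on $[\gamma_m,s_{m-1}]$ is at most its chord slope on $[0,s_{m-1}]$. That is,
$$\Phi(H_{m-1}+s_{m-1}F)-\Phi(H_{m-1}+\gamma_mF)\le s_mD_{m-1}. \tag{6}$$
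Combining (4)–(6),
$$D_m\le D_{m-1}+\zeta_m+\frac{\gamma_m^2\|\xi_m\|^2}{2\lambda s_m(1-s_m)},\qquad\zeta_m=\frac{\gamma_m}{s_m}\big[(f_m-F)(\theta_m')-(f_m-F)(\bar\theta_m)\big], \tag{7}$$
and $\mathbb E[\zeta_m\mid\mathcal F_{m-1}]=0$.

**The last step.** We have $s_{M-1}=\gamma_M$ and $\Phi(H_{M-1}+\gamma_MF)\ge\Phi(H_{M-1})+\gamma_MF(\bar\theta_M)$. Hence $F(\bar\theta_M)\le D_{M-1}$. By (3) and (P), $\|\hat\theta-\bar\theta_M\|\le\gamma_M\|\xi_M\|/\lambda$. As $F$ is $2G$-Lipschitz on $\Theta$,
$$F(\hat\theta)\le D_{M-1}+2G\gamma_M\|\xi_M\|/\lambda. \tag{8}$$
Taking expectations in (7) and (8) proves (2).

**High probability.** Let $\Lambda=2\bar wG$. The measure $\pi-a_m^\circ$ is non-negative with mass at most one. Therefore $f_m-F$ is $\Lambda$-Lipschitz and $\|\xi_m\|\le\Lambda$. Put
$$\alpha_m=\frac{\gamma_m^2\Lambda^2}{\lambda s_m(1-s_m)},\qquad A=\sum_{m<M}\alpha_m .$$
By strong convexity and $F\ge0$, the left side of (6) is at least $\frac{\lambda(1-s_m)}2\|\theta_m'-\bar\theta_m\|^2$. Thus $\zeta_m^2\le2\alpha_mD_{m-1}$. Hoeffding's lemma and (7) give, for $t\ge0$,
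$$\mathbb E[e^{tD_m}\mid\mathcal F_{m-1}]\le\exp\big(t\alpha_m/2+(t+t^2\alpha_m)D_{m-1}\big).$$
Set $t_{M-1}=1/(4A)$ and $t_{m-1}=t_m+t_m^2\alpha_m$. By backward induction, every $t_m\le1/(4A)+A/(2A)^2=1/(2A)$. Iterating gives $\mathbb E\,e^{D_{M-1}/(4A)}\le e^{1/4}$. So $D_{M-1}\le A(1+4\log(1/\delta))$ with probability at least $1-\delta$. Finally, the last term of (8) is at most $\gamma_M\Lambda^2/\lambda$. ∎

### A.2 Proof of Lemma 1

Note that $\frac1{s(1-s)}=\frac1s+\frac1{1-s}$.

For the tapered schedule, $\sum_m\gamma_m=1$ and $c_m\le3/2$. The ratio $\gamma_t/t$ decreases in $t$, so $1-s_m\ge\gamma_m(m+1)/2$. The ratio $\gamma_t/(M+1-t)$ increases, so $s_m\ge\gamma_m(M-m)/2\ge\gamma_m(M+1-m)/4$ for $m<M$. Hence
$$\sum_{m<M}\frac{\gamma_m^2}{s_m(1-s_m)}\le\sum_{m=1}^M\frac{12(M+1-m)+24m}{M(M+1)(M+2)}=\frac{18}{M+2}. \tag{9}$$
Also $\gamma_M=6/((M+1)(M+2))\le2/M$.

If $1/2\le c_m\le2$, then $\gamma_m\le2/M$, $1-s_m\ge m/(2M)$ and $s_m\ge(M-m)/(2M)$. This gives $\Psi\le(2+16\log(eM))/M$. The LURE coefficients increase from $(N-M)/(N-1)\ge1/2$ to $N/(N-M+1)\le2$, and their sum telescopes to $M$. ∎

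### A.3 Proof of the Population Bound: Theorem 3

**Step 1: decomposition.** Let $\theta^*=\arg\min F_P$. By (S), choose $g(z)\in\partial\ell(\theta^*,z)$ with $\langle Pg+\lambda\theta^*,\theta-\theta^*\rangle\ge0$ on $\Theta$. Define
$$\Delta_\theta(z)=\ell(\theta,z)-\ell(\theta^*,z)-\langle g(z),\theta-\theta^*\rangle,$$
$$T(\theta)=\langle Pg+\lambda\theta^*,\theta-\theta^*\rangle+\tfrac\lambda2\|\theta-\theta^*\|^2 .$$
Then $\Delta_\theta$ is $2G$-Lipschitz in $\theta$, and $0\le\Delta_\theta\le2G\|\theta-\theta^*\|$. On $\Theta$ we have $T(\theta)\ge\frac\lambda2\|\theta-\theta^*\|^2$. For $\pi\in\{P,P_N,\nu\}$,
$$F_\pi(\theta)-F_\pi(\theta^*)=\pi\Delta_\theta+T(\theta)+\langle\pi g-Pg,\theta-\theta^*\rangle. \tag{10}$$

By orthogonality of martingale increments,
$$\mathbb E\|\nu g-Pg\|^2\le G^2/N+\kappa G^2\sum_m\gamma_m^2\le3\kappa G^2/M .$$
Apply (P) to (10) with $\pi=\nu$. This shows that $U=\lambda\sqrt M\|\hat\theta-\theta^*\|/G$ has $\mathbb EU^2\le3\kappa$. Since $\mathbb EF_\nu(\theta^*)=F_P(\theta^*)$, it also shows that
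$$B_{\rm OFB}-\mathcal E=\mathbb E\big[F_\nu(\theta^*)-F_\nu(\hat\theta)\big]\in\Big[0,\frac{3\kappa G^2}{2\lambda M}\Big]. \tag{11}$$

Next take $\pi=P_N$ in (10) and use $\langle e,\theta-\theta^*\rangle\ge-\|e\|^2/\lambda-T(\theta)/2$. With Theorem 2 this gives
$$\mathbb E\big[P_N\Delta_{\hat\theta}+T(\hat\theta)/2\big]\le\frac{2\kappa G^2\Psi}\lambda+\frac{G^2}{\lambda N}. \tag{12}$$
As $\mathcal E=\mathbb E[P\Delta_{\hat\theta}+T(\hat\theta)]$, it remains to compare $P\Delta_{\hat\theta}$ with $P_N\Delta_{\hat\theta}$.

**Step 2: short descriptions of $\hat\theta$.** Let $n=\min\{d,M\}$ and $\epsilon_j=2^{-j}G^2/(\lambda\sqrt M)$ for $j\ge0$. We construct $\theta_j$ with $2G\|\theta_j-\hat\theta\|\le\epsilon_j$. To do so, we round a vector $u\in\mathbb R^n$ to $2^{-j}k_j$, with $k_j\in\mathbb Z^n$, moving each entry by at most $2^{-j}$. Write $\bar u=\|u\|_1/n$.

*If $d\le M$,* take $u=\lambda\sqrt{Md}\,(\hat\theta-\theta^*)/G$. Round to the nearest grid point and invert this affine map to get $\theta_j$. The required accuracy holds, and $\bar u\le U$.

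*If $d>M$,* take $u=(v_1,\dots,v_M)$, and let $\theta_j$ be the model trained with rounded weights $v'\ge0$. Choose subgradients $g_m\in\partial\ell(\hat\theta,z_{i_m})$ that certify the optimality of $\hat\theta$. By (P),
$$\|\theta_j-\hat\theta\|\le\frac1{\lambda M}\Big\|\sum_m(v_m'-v_m)g_m\Big\| .$$
Under independent unbiased rounding to adjacent grid points, the sum has mean squared norm at most $4^{-j}MG^2/4$. Some rounding therefore has the required accuracy. Here $\bar u$ is the total mass of $\nu$, which has mean one and variance at most $2\kappa/M$.

In both cases $\mathbb E\bar u^2\le3\kappa$.

**Step 3: layers.** Define
$$\varphi_0=(\Delta_{\theta_0}-\epsilon_0)_+,\qquad\varphi_j=\epsilon_j\mathbf 1\{\Delta_{\theta_j}>2\epsilon_j\}\quad(j\ge1).$$
We claim that, pointwise,
$$\Delta_{\hat\theta}/6\le\sum_{j\ge0}\varphi_j\le3\Delta_{\hat\theta}. \tag{13}$$
Write $t=\Delta_{\hat\theta}(z)$, so that $|\Delta_{\theta_j}(z)-t|\le\epsilon_j$. For the upper bound, $\varphi_0\le t$. For $j\ge1$, $\varphi_j\ne0$ requires $\epsilon_j<t$, and these $\epsilon_j$ sum to at most $2t$. For the lower bound, if $t>3\epsilon_0$ then $\varphi_0\ge t/3$. If $0<t\le3\epsilon_0$, choose $j\ge1$ with $3\epsilon_j<t\le6\epsilon_j$. Then $\varphi_j=\epsilon_j\ge t/6$.

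**Step 4: a bound for all descriptions.** Normalize the layers to take values in $[0,1]$, by $\psi_0=\varphi_0/(2G\|\theta_0-\theta^*\|)$ (with $0/0=0$) and $\psi_j=\varphi_j/\epsilon_j$. Each $\psi_j$ is determined by $(j,k_j)$ and, if $d>M$, by the acquired points.

For a fixed ordered tuple $I$ of $M$ distinct indices, let $\psi_{I,j,k}$ be the function built in this way from $(j,k)$ and the points indexed by $I$. Set it to zero if $k$ describes negative weights. At least $N/2$ pool points are independent of this function. Since $Pe^{-\psi}\le e^{-P\psi/2}$ for $0\le\psi\le1$,
$$\mathbb E\exp\big(NP\psi_{I,j,k}/4-NP_N\psi_{I,j,k}\big)\le1 .$$
Let $\rho(j,k)=2^{-j-1}(2^{-j}/3)^n\exp(-2^{-j}\|k\|_1)$. These weights sum to at most one, because $\sum_{k\in\mathbb Z}e^{-h|k|}\le3/h$ for $0<h\le1$. Let $Y_I$ be the $\rho$-weighted sum of the exponentials above, so that $\mathbb EY_I\le1$.

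Given the pool, each tuple is acquired with probability at most $K^M$ times its probability under uniform sampling. If $d\le M$, then $Y_I$ does not depend on $I$. In both cases $Y=K^{-n}Y_{(i_1,\dots,i_M)}$ has mean at most one, and so $\mathbb E(\log_+Y)^2\le2$.

From $2^{-j}\|k_j\|_1\le n(\bar u+1)$ we get $-\log\rho(j,k_j)\le n(j+1)(3+\bar u)$. Hence, for all $j$ simultaneously,
$$P\psi_j\le4P_N\psi_j+\frac{4n(j+1)W}N,\qquad W=3+\bar u+\log K+\log_+Y .$$
Undo the normalization and sum over $j$. Using (13), $2G\|\theta_0-\theta^*\|\le(2U+1)\epsilon_0$ and $\sum_{j\ge1}(j+1)2^{-j}=3$, we obtain
$$P\Delta_{\hat\theta}\le72P_N\Delta_{\hat\theta}+\frac{24n\epsilon_0}NW(2U+4).$$
By Cauchy–Schwarz, $\mathbb E[W(2U+4)]\le C\kappa\log(eK)$. Combining this with (11), (12) and $\Psi\ge\sum_m\gamma_m^2\ge1/M$ proves the theorem. ∎

### A.4 The Construction for the Lower Bounds

Substitute $\theta=Gu/(\lambda M)$ and $\ell(\theta,z)=G^2\ell^\circ(u,z)/(\lambda M)$, where $\ell^\circ$ is convex and 1-Lipschitz. Training then minimizes
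$$\sum_mv_m\ell^\circ(u,z_{i_m})+\tfrac12\|u\|^2 ,$$
and risks are measured in units of $G^2/(\lambda M)$. We will keep $\|u\|\le\sqrt M$, so that $\|\theta\|\le G/(\lambda\sqrt M)$.

Fix $\eta=\min\{\kappa-1,1/25\}$, $\varepsilon=10^{-16}$ and $Q=6/\varepsilon$. A *stage* is specified by a window of $L$ consecutive steps, an integer $k$ and a probability $p$. Set
$$b=\frac k\varepsilon,\qquad\omega=\sqrt{\frac{\eta L}{4b}},\qquad\mu=\frac\eta{4\omega},\qquad\tau=\frac{\omega\sqrt b}{100}=\frac{\sqrt{\eta L}}{200}.$$
Note that $L\mu/\omega=b$. We will always have $\omega\ge2$.

**Code.** Among words in $[Q]^b$, the fraction agreeing with a given word in at least $k$ places is at most $\binom bkQ^{-k}\le(e/6)^k\le2^{-k}$. Greedy selection gives $2^k$ words with fewer than $k$ pairwise agreements. Their graphs are sets $S_A\subset[b]\times[Q]$, which we index by $A\subseteq[k]$. They satisfy $|S_A|=b$ and $|S_A\cap S_{A'}|\le\varepsilon b$ for $A\ne A'$.

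**Problem.** The stage owns $Qb$ coordinates of $u$, indexed by $[b]\times[Q]$ and constrained to the ball of radius $\sqrt L$. It also owns two types of point.

- A *signal* occurs with probability $Qμ$. It has a uniform position $a\in[b]\times[Q]$, an independent uniform label $y\in\{\pm1\}$, and loss $-yu_a$.
- A *probe* occurs with probability $p$. It has a uniform cell $t\in[k]$ and loss $\max_{A\ni t}(\|u_{S_A}\|-\tau)_+$.

Type, position and cell are part of the input. Different stages have disjoint windows, coordinates and types. All remaining points have loss zero, and all remaining coordinates are fixed at zero. Training therefore separates across stages. Signals have mean loss zero, so each stage contributes a non-negative risk, and $\min r=\min F_P=0$.

**Acquisition.** At the start of the window, choose a set $A^*\subseteq[k]$ using only the types, the cells and the indices acquired so far. The choice is specified in A.5. Write $S^*=S_{A^*}$, and *mark* the signals of this stage whose position lies in $S^*$.

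At step $m$ of the window, let $n_m=N-m+1$, and let $\phi$ be the fraction of unlabelled points that are marked. If $\phi\le4\mu$, the step is *tilted*: each marked point gets probability $1/(\omega n_m)$, and the other points share the rest equally. Otherwise, and outside all windows, we sample uniformly.

In a tilted step, unmarked points have $1\le n_mq_m\le1/(1-\phi)\le1+\eta$, and the conditional mean of $w_m^2$ is at most $1+\phi\omega\le1+\eta$. So the rule is $\kappa$-regular. Since $q_m\le4/N$ always, we also have:

**(T)** In any fixed set of $t$ steps, the expected number of acquired points of a type with probability $p'$ is at most $4tp'$.

Call a point *heavy* if it is marked and is acquired in a tilted step of its own stage. By (1), a heavy point has $v_m\le3\omega$, and has $v_m\ge\omega/4$ if $c_m\ge1/2$. Every other acquired point has $v_m\le3$.

Let $X=\sum v_my_me_{a_m}$ and $X^\circ=\sum y_me_{a_m}$, where the sums run over the acquired signals of the stage and $(a_m,y_m)$ now denotes position and label.

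**Lemma 2.** *There is $C_0=C_0(\eta)$ with the following property. Suppose that $b\ge C_0$, that $\omega\ge C_0M/L$, and that $c_m\ge1/2$ for at least $L/3$ steps of the window. Suppose also that the window starts at step one or that $N\ge C_0M$. Then with probability at least $0.95$,*
$$\|X\|\le\sqrt L,\qquad\|X_{S^*}\|\ge4\tau,\qquad\max_{A\ne A^*}\|X_{S_A}\|\le\tau,\qquad\|X^\circ\|\le\tau. \tag{14}$$

*Proof.* Call an event *likely* if its failure probability tends to zero as $C_0\to\infty$, uniformly in the other parameters.

*Counting heavy points.* The positions of this stage's signals are not examined before $A^*$ is chosen. The number of marked points in the pool is therefore $\mathrm{Bin}(N,\mu)$, with mean $N\mu\ge b\omega$. It is likely to lie in $[3N\mu/4,2N\mu]$. The number acquired before the window is either zero or, by (T), has mean at most $4MQ\mu\le4QN\mu/C_0$. It is likely to be at most $N\mu/4$.

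Generate the steps with independent uniform variables $U_m$, so that a tilted step gives a heavy point exactly when $U_m\le\phi/\omega$. The number of window steps with $U_m\le4\mu/\omega$ is binomial with mean $4b$. So it is likely that there are at most $8b\le N\mu/4$ heavy points.

On these events, $\mu/4\le\phi\le4\mu$ throughout the window. Every window step with $U_m\le\mu/(4\omega)$ then gives a heavy point. The number of such steps with $c_m\ge1/2$ is binomial with mean at least $b/12$, and is likely to be at least $b/24$. Writing $V$ for the sum of $v_m^2$ over heavy points, it is therefore likely that
$$b\omega^2/384\le V\le72b\omega^2. \tag{15}$$

*The heavy part.* Split $X=X^h+X^l$ into its heavy and other terms. Condition on all types, cells, marks and acquired indices. These determine the weights. The rule uses nothing else, so the labels remain independent signs and the heavy positions are independent and uniform on $S^*$.

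Thus $\|X^h\|^2$ has conditional mean $V$ and conditional variance at most $2V^2/b$. It is likely to lie in $[0.96V,1.04V]$. With (15), this gives
$$5\tau\le\|X^h\|\le8.7\,\omega\sqrt b .$$
On (15), the conditional fourth moment satisfies
$$\mathbb E\|X^h\|_4^4\le3\Big(\sum_{\rm heavy}v_m^4+V^2/b\Big)\le3(648+5184)\,b\omega^4 .$$
So $\|X^h\|_4^4\le2\cdot10^6b\omega^4$ with conditional probability at least $0.99$. Since $X^h$ is supported on $S^*$, Cauchy–Schwarz then gives, for all $A\ne A^*$ at once,
$$\|X^h_{S_A}\|^2\le\sqrt{\varepsilon b}\,\|X^h\|_4^2\le\tau^2/4 .$$

*The other terms.* By independence of the signs and (T), both $\mathbb E\|X^l\|^2$ and $\mathbb E\|X^\circ\|^2$ are at most $36MQ\mu\le9Q\eta L/C_0$. As $\tau^2=\eta L/40000$, both norms are likely to be at most $\tau/2$.

The triangle inequality and $9\omega\sqrt b\le\sqrt L$ now give (14). ∎

**Lemma 3.** *Let $\alpha$ be the total weight $\sum v_m$ of the acquired probes whose cell lies in $A^*$. If (14) holds, $\alpha\le\tau$ and $|A^*|\ge k/2$, then the stage contributes risk at least $p\tau$ under weighted training and zero under naive training.*

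*Proof.* Up to a constant, the stage's objective is $\frac12\|u-X\|^2$ plus the weighted probe losses. These losses total at least $\alpha(\|u_{S^*}\|-\tau)_+$, with equality if $\|u_{S_A}\|\le\tau$ for all $A\ne A^*$.

The minimizer $u'$ of $\frac12\|u-X\|^2+\alpha(\|u_{S^*}\|-\tau)_+$ is obtained from $X$ by scaling $X_{S^*}$ to reduce its norm by $\alpha$. No coordinate grows in absolute value, so by (14) the point $u'$ is feasible and attains equality. It is therefore the trained model. Since $\|u'_{S^*}\|\ge3\tau$, every probe with cell in $A^*$ has loss at least $2\tau$. Such probes have probability at least $p/2$.

Under naive training, $X^\circ$ is feasible and every probe loss vanishes there. So $X^\circ$ is the trained model, and its risk is zero. ∎

### A.5 Proofs of the Lower Bounds: Theorems 4 and 5

**Theorem 4.** Use one stage with $L=M$ and $p=k/(200N)$. Take the largest $k$ for which $Qb\le d$ and $b\le\eta M/(4C_0^2)$. Then $\omega\ge C_0$. For large $\min\{d,M\}$, we also have $b\ge C_0$ and $k\asymp\min\{d,M\}$. The type probabilities sum to less than one when $C_0$ is large. Every schedule has $c_m\ge1/2$ for at least $M/3$ steps, because $c_m\le2$ and $\sum_m c_m=M$. So Lemma 2 applies.

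Let $A^*$ be the set of cells that contain no probe *of the pool*. Then $\alpha=0$. The expected number of probes in the pool is $k/200$, so $|A^*|\ge k/2$ with probability at least $0.99$. By Lemma 3, with probability at least $0.9$, the naive model has risk zero and
$$r(\hat\theta)\ge\frac{G^2}{\lambda M}\,p\tau=\frac{G^2}\lambda\cdot\frac{k\sqrt\eta}{40000\,N\sqrt M}.$$
If $d\ge M$, then $b\asymp M$ and $\omega$ is bounded in terms of $\kappa$. This gives the final claim. ∎

**Theorem 5.** Use $J=\lfloor(\log_2M)/10\rfloor$ stages, with consecutive windows of lengths $L_j=\lfloor2^{-j}M\rfloor$ for $j=1,\dots,J$, the last ending at step $M$. At most $2L_j$ steps remain when window $j$ starts. Take $k=\lceil M^{0.6}\rceil$ in every stage, and $p_j=\tau_j/(2400L_j)$. With constants depending on $\kappa$,
$$M/L_j\lesssim M^{0.1},\qquad\omega_j\gtrsim M^{0.15},\qquad p_j\lesssim M^{-0.45}.$$
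For large $M$, the type probabilities sum to less than one, the dimension used is $JQb\le M$, and Lemma 2 applies to every stage. Also $\|u\|^2\le\sum_jL_j\le M$.

In stage $j$, let $A^*$ be the set of cells that contain no probe of that stage *acquired before its window*. By (T), the expected number of such probes is at most $4Mp_j=O(M^{0.55})=o(k)$. So $|A^*|\ge k/2$ with probability at least $0.99$. Only the last $2L_j$ steps contribute to $\alpha$, and probes have weight at most $3$. By (T) again, $\mathbb E\alpha\le24L_jp_j=\tau_j/100$, so $\alpha\le\tau_j$ with probability at least $0.99$.

By Lemma 3, each stage contributes risk at least $p_j\tau_j\ge10^{-8}\eta$ with probability at least $0.9$. All contributions are non-negative, so
$$\mathcal E\ge0.9\cdot10^{-8}\,\eta J\,\frac{G^2}{\lambda M}.\qquad∎$$

### A.6 Proofs of Theorem 1 and Corollary 1

**Theorem 1.** The upper bounds follow from Theorem 3 with $K=\kappa$ and Lemma 1. Since $B_{\rm OFB}\ge\mathcal E$, it suffices to prove the lower bounds for $\mathcal E$.

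For the term $1/M$, take $\ell^\circ(u,z)=-yu$ on $|u|\le\sqrt M$, with uniform signs $y$ and uniform sampling. The weights are then deterministic and sum to $M$, so $\sum_m v_m^2\ge M$. The trained model is $\sum_m v_my_m$, clipped to the interval. By the Paley–Zygmund inequality, its square is at least $M/4$ with probability at least $3/16$. The excess risk at $u$ is $G^2u^2/(2\lambda M^2)$, so $\mathcal E\ge3G^2/(128\lambda M)$ for every schedule.

Theorem 4 gives the pool term when $\min\{d,M\}\ge C_\kappa$. Otherwise that term is $O(1/M)$. For PURE and LURE with $d\ge M$, Theorem 5 gives the term $\log M/M$ when $M$ is large and $N\ge M^{5/4}$. If $M$ is bounded, this term is $O(1/M)$. If $N<M^{5/4}$, it is $O(\sqrt M/N)$. The larger of two lower bounds is at least half their sum, which completes the proof. ∎

**Corollary 1.** Let $\mathcal F_m$ contain the first $m$ blocks and acquisitions. Block $m$ is independent of $\mathcal F_{m-1}$, so $a_m=w_m\delta_{Z_m}$ has conditional mean $P$. Theorem 2 therefore applies with $\pi=P$.

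Here $\kappa\ge(\mathbb Ew_m)^2=1$, so (2) and Lemma 1 give $\mathcal E\le2\kappa G^2\Psi/\lambda\le40\kappa G^2/(\lambda M)$.

If $q_m\propto G(x)$, then $w_m\Gamma(\bar\theta_m,Z_m)$ is at most the average of $G(x)$ over block $m$. Hence $\sigma_m\le G$ and
$$\sigma_m^2\le(\mathbb E\,G(x))^2+\frac{2M}N\operatorname{Var}G(x).$$
Substituting these bounds, (9) and $\gamma_M\le6/M^2$ into (2) gives the second claim. ∎
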